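# How much does promoting the minority fraction help? A square-root law for one-hidden-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the best achievable error on a minority group depends on its fraction $\lambda$ among $n$ training samples. Labels come from a one-hidden-layer network of width $K$, and features come from a Gaussian mixture in dimension $d\ge K$. Suppose that the minority is narrower than the majority, for example $\mathcal N(0,\sigma^2I)$ against $\mathcal N(0,I)$ with a fixed $\sigma<1$, so that the two groups are almost disjoint. For $n\ge K^{2+\gamma}d$, with any fixed $\gamma>0$, we prove that the minimax excess squared loss on the minority is, up to logarithms,

$$\frac{Kd}{n}\,\min\Big\{K,\ \frac1{\sqrt\lambda}\Big\}.$$

The rate is attained by empirical risk minimization followed by a low-rank correction. The upper bound holds for every Lipschitz activation and needs no conditioning of the weights. If the minority is instead wider than the majority in even one direction, the rate becomes $Kd/(\lambda n)$ for large $K$ and $n$. The proofs rest on two dimension-free inequalities for sums of ridge functions.

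## I. Introduction

A network trained by empirical risk minimization (ERM) can be accurate on average and inaccurate on a small group, and larger models can widen this gap [2]. The obvious remedy is to collect more data from that group. It is natural to ask how much this remedy can achieve.

Li et al. [1] formulated the question for one-hidden-layer networks, with each group being one component of a Gaussian mixture. They bounded the group-level risk by $K^{5/2}\sqrt{d\log n/n}$ times factors depending on the mixture and on the conditioning of the ground-truth weights. They then studied how this bound varies with the group fractions. Since there is no matching lower bound, the true dependence on the minority fraction remained unknown.

General theory suggests two answers. If the density ratio between the groups is bounded, the minority inherits the rate $Kd/n$ of the majority. If the groups are unrelated, the minority must rely on its own samples, and the rate is $Kd/(\lambda n)$. High-dimensional Gaussians with substantially different covariances barely overlap, which points to the second answer. We show that for a narrower minority both answers are wrong.

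**Contribution.** To our knowledge, these are the first upper and lower bounds on group-level risk in this model that match, up to logarithms, in all of $n$, $d$, $K$ and $\lambda$. The key results are the following.

(1) *A narrower minority obeys a square-root law.* Its minimax risk is $\frac{Kd}{n}\min\{K,\lambda^{-1/2}\}$. For $\lambda\ge K^{-2}$, its effective sample size is the geometric mean of the two group sizes.

(2) *The error of any shallow network on such a minority is limited by the width and is approximately low-dimensional.* If the majority error is $\varepsilon$, the minority error is $O(K\varepsilon)$. All but $\widetilde O(K\varepsilon/k)$ of it is a function of $k$ linear features.

(3) *One wider direction removes the benefit of the majority.* The minimax risk is then $Kd/(\lambda n)$ up to logarithms.

## II. Background and Related Work

**One-hidden-layer networks.** Recovery guarantees for standard Gaussian inputs appear in [3], [4], and [1] treats mixtures. These works give efficient algorithms for well-conditioned weights. Our results are statistical and hold uniformly over the weights. Transfer lower bounds for shallow networks in [5] are expressed through a distance between source and target parameters, whereas our groups share one network.

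**Minimax rates under covariate shift.** Kernel regression is understood when the density ratio or its second moment is bounded [6]. For regular parametric models, the optimal risk is a trace of Fisher information matrices divided by $n$, after a burn-in that grows with the inverse Fisher information [7]. That inverse is unbounded on a class of networks. The nonparametric rates of [8] equal the better of the source-only and target-only rates. Rates that beat both were found for Hölder regression in [9]–[11], where they come from regions of low source density. Here they come from the width of the network.

**Transfer without a bounded density ratio.** The closest precedent for our Lemma 1 is due to Dong and Ma [12]. They prove a transfer inequality with constant linear in $d$ for additive models $\sum_i f_i(x_i)$, under matching marginals and a well-conditioned Gaussian source. Their directions are the coordinate axes. Ours are arbitrary and may be nearly parallel. Kalavasis, Zadik and Zampetakis [13] treat polynomials, with constants exponential in the degree and dependent on the inverse density ratio.

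**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_P$ is the norm of $L^2(P)$. $\Pi_V$ is the orthogonal projection onto $V$. Positive constants $c,C$ may change between occurrences and depend only on the parameters $\Gamma$ and $\gamma$ below.

## III. Problem Formulation and Algorithm

**Data model.** Each of $n$ independent samples belongs to group $l\in[L]$ with probability $\lambda_l$, and then has feature $x\sim P_l=\mathcal N(\mu_l,\Sigma_l)$. Group 1 has the largest fraction, and coordinates are chosen so that $\Sigma_1=I$. The label $y\in\{0,1\}$ satisfies $\mathbb P(y=1\mid x,l)=f^*(x)$. The networks of [1] are

$$H(W,x)=\frac1K\sum_{j=1}^K\frac1{1+\exp(-w_j^\top x)}. \tag{1}$$

Let $\mathcal S$ be the class of these networks with all $\|w_j\|\le1$. Our lower bounds hold already for $\mathcal S$.

**Learning model.** The upper bounds hold more generally. Fix $B\ge1$ with $\|\mu_l\|,\|\Sigma_l\|\le B$, and a 1-Lipschitz activation $\phi$ with $|\phi(0)|\le1$. Let $\mathcal F$ be the class of $[0,1]$-valued functions of the form

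$$f(x)=\sum_{j=1}^K a_j\phi(w_j^\top x+b_j),\qquad |a_j|,|b_j|,\|w_j\|\le B. \tag{2}$$

We assume $K\le d$ and write $\iota=\log(3ndB)$. The group-$l$ risk of $f$ is its excess squared loss $\|f-f^*\|_{P_l}^2$.

**Definition 1.** Let $\Gamma>1$. Group $l$ is *$\Gamma$-covered* if, for every unit vector $u$, the density of $u^\top x$ under $P_l$ is at most $\Gamma$ times its density under $P_1$.

Put $\delta=\mu_l-\mu_1$ and $s^2=u^\top\Sigma_lu$. The supremum of this one-dimensional ratio is $s^{-1}\exp\big((u^\top\delta)^2/(2-2s^2)\big)$ if $s<1$. It is $1$ if $s=1$ and $u^\top\delta=0$, and infinite otherwise. Hence a $\Gamma$-covered group satisfies

$$\Gamma^{-2}I\preceq\Sigma_l,\qquad \delta\delta^\top\preceq2\log\Gamma\cdot(I-\Sigma_l). \tag{3}$$

Conversely, (3) implies that the group is $\Gamma^2$-covered. For example, $\mathcal N(\mu_1,\sigma^2I)$ with $\sigma<1$ is $\sigma^{-1}$-covered, while its full density ratio reaches $\sigma^{-d}$.

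**Training algorithm.** Let $\mathcal A_k$ be the class of real-valued networks of the form (2) with $2K$ neurons, parameter bound $ndB^2$, and $\operatorname{rank}[w_1,\dots,w_{2K}]\le k$. Let $\operatorname{clip}$ denote truncation to $[0,1]$.

> **Algorithm 1: ERM with a low-rank correction**
>
> 1. Split the data into two halves.
> 2. Let $\hat f_0$ minimize the squared loss over $\mathcal F$ on the first half, ignoring the groups.
> 3. If $\lambda_l<\lambda_1/K^2$, output $\hat f_l=\hat f_0$ for group $l$.
> 4. Otherwise set $k=\lceil\iota^3K\sqrt{\lambda_l/\lambda_1}\,\rceil$. Output a minimizer $\hat f_l$ of the squared loss over $\{\operatorname{clip}(\hat f_0+h):h\in\mathcal A_k\}$ on the group-$l$ samples of the second half.

Both steps use global minimizers. We make no claim about running time.

## IV. Main Theoretical Results

**Theorem 1 (upper bounds).** Let $f^*\in\mathcal F$ and let group $l$ be $\Gamma$-covered. Then

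$$\mathbb E\|\hat f_0-f^*\|_{P_l}^2\le C\iota\,\frac{Kd}{\lambda_1n}\min\Big\{K,\frac{\lambda_1}{\lambda_l}\Big\}, \tag{4}$$

$$\mathbb E\|\hat f_l-f^*\|_{P_l}^2\le C\iota^5\,\frac{Kd}{\lambda_1n}\min\Big\{K,\sqrt{\frac{\lambda_1}{\lambda_l}}\Big\}. \tag{5}$$

The bound $C\iota Kd/(\lambda_ln)$ in (4) holds for every group, covered or not.

For the lower bounds, take $L=2$ and $\lambda=\lambda_2\le1/2$, and define

$$\mathcal R=\inf_{\hat f}\ \sup_{f^*\in\mathcal S}\ \mathbb E\|\hat f-f^*\|_{P_2}^2 .$$

The infimum is over all estimators, including those that know the mixture and the group of every sample.

**Theorem 2 (lower bounds).** Fix $\gamma\in(0,1)$. Assume $\|\mu_1\|,\|\mu_2\|\le1/\gamma$, $\ \gamma I\preceq\Sigma_2\preceq I/\gamma$, $\ C\le K\le d$, and $n\ge K^{2+\gamma}d$.

(a) In all cases, $\mathcal R\ge cKd/n$.

(b) If at least $\gamma d$ eigenvalues of $\Sigma_2$ are at most $1-\gamma$, then
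$$\mathcal R\ge c\,\frac{Kd}n\min\{K,\lambda^{-1/2}\}.$$

(c) If $\|\Sigma_2\|\ge1+\gamma$, $\ K\ge C\log^2(2/\lambda)$ and $n\ge(2/\lambda)^CK^{2+\gamma}d$, then
$$\mathcal R\ge \frac{c\,Kd}{\lambda n\log^2(2/\lambda)}.$$

**Corollary 1.** Under the assumptions of Theorem 2:

(i) $\mathcal R$ is given by Table I, up to powers of $\log n$.

(ii) If the mixture parameters are known, a single network in $\mathcal S$ attains this rate on the minority and $\widetilde O(Kd/n)$ on the majority, without group annotations.

(iii) The same rates hold for the excess cross-entropy loss, up to a factor $e^{C\sqrt{\log n}}=n^{o(1)}$.

**Table I. Minimax risk of the minority group**

| Minority group | $\mathcal R$ |
|---|---|
| Covered, and $I-\Sigma_2$ has bounded rank | $Kd/n$ |
| Covered, narrower as in (b), $\lambda\ge K^{-2}$ | $Kd/(n\sqrt\lambda)$ |
| Covered, narrower as in (b), $\lambda\le K^{-2}$ | $K^2d/n$ |
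| Wider in some direction, as in (c) | $Kd/(n\lambda)$ |

### A. Theoretical Insights

**(P1). Promoting a narrower minority starts to help at $\lambda\approx K^{-2}$.** Below this fraction, the rate does not depend on $\lambda$. Above it, the rate is $Kd/\sqrt{n_1n_2}$, where $n_l=\lambda_ln$. At $\lambda=1/K$ and for large $n$, either group alone yields $K^2d/n$, while the two together yield $K^{3/2}d/n$.

**(P2). Width limits the harm of imbalance.** On a covered group, ERM loses at most a factor of order $K$, however rare the group is. By Theorem 2(b), no method avoids this factor when $\lambda\le K^{-2}$.

**(P3). A low-rank correction suffices without any low-rank assumption.** The last step of Algorithm 1 resembles low-rank adaptation [14]. A rank of about $K\sqrt\lambda$ is enough, even when the ground-truth weights have rank $K$.

**(P4). Small and large covariance act differently.** A minority that is narrower in all $d$ directions still benefits from the majority. One that is wider in a single direction gains only logarithmic factors.

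These are worst-case statements. The hard networks depend on $n$ and contain nearly cancelling neurons, so there is no conflict with results for a fixed, well-conditioned network.

### B. Proof Idea and Technical Novelty

#### 1) Proof Idea

There are three key lemmas, stated formally in the Appendix.

**Lemma 1 (informal version).** The squared norm of a sum of $K$ ridge functions on a covered group is at most $\Gamma^3K$ times its squared norm on the majority.

**Lemma 2 (informal version).** After subtracting a function of $k$ suitable linear features, the factor $K$ improves to $K/k$, up to logarithms.

Apply Lemma 2 to $f^*-\hat f_0$. A rank-$k$ correction has approximation error $\frac Kk\cdot\frac{Kd}n$ and estimation error $\frac{kd}{\lambda n}$. These balance at $k=K\sqrt\lambda$.

**Lemma 3 (informal version).** A few neurons of the form (1) reproduce a small multiple of any odd polynomial in two features, with much smaller error.

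For Theorem 2(b), we use Lemma 3 to build about $K/s$ blocks of $s$ terms each. Every term is too weak to be located from majority data. On the minority, the terms within a block add coherently. The minority samples cannot identify a block as long as $s\le\lambda^{-1/2}$.

#### 2) Technical Novelty

**First, we compare Gaussian norms at a cost linear in the width.** A change of measure on the span of the weights costs $e^{\Theta(K)}$. We instead bound partial traces of low-rank tensors. The scalar case of this step, inequality (11), follows from Vybíral's variant of Schur's product theorem [15]. We give a matrix-valued version and sum it over all Hermite degrees without further loss.

**Second, we reduce the dimension for nonsmooth networks.** Choosing a subspace through gradients and the Poincaré inequality is standard [16], but here it loses a power of the degree. We first localize in frequency with Gaussian windows, and then group the neurons using the sparse covers of Awerbuch and Peleg [17]. The loss becomes polylogarithmic.

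**Third, the lower bound plays the two samples against each other.** Coherent addition of undetectable terms is familiar from the estimation of sparse linear functionals [18]. We hide a $d$-dimensional parameter in each block and tune the block size to the minority fraction.

## V. Conclusions and Future Directions

For one-hidden-layer networks on Gaussian mixtures, imbalance costs a factor $1$, $\min\{K,\lambda^{-1/2}\}$ or $\lambda^{-1}$ in the regimes of Table I. Intermediate covariance spectra and pure mean shifts remain open. So do efficient algorithms, and the question whether ERM alone attains (5).

Deeper networks need a different theory, because Lemma 1 fails with two hidden layers. Take $\sigma\sqrt{2/\pi}<a<\sqrt{2/\pi}$ and $g(x)=(aK-\sum_{j\le K}|x_j|)_+$. By Gaussian concentration, its squared norm is $\Omega(K^2)$ under $\mathcal N(0,\sigma^2I)$ and $K^2e^{-\Omega(K)}$ under $\mathcal N(0,I)$.

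## Appendix

### A. Definitions

A *ridge function* has the form $h(w^\top x)$, and $h$ is its *profile*. We abbreviate $\|\cdot\|_{\mathcal N(0,S)}$ to $\|\cdot\|_S$. For a subspace $V$, define

$$\operatorname{res}_P(g;V)=\inf_h\|g-h\circ\Pi_V\|_P^2,$$

and abbreviate it to $\operatorname{res}_S$ in the same way. Its square root is a seminorm bounded by $\|g\|_P$. It decreases as $V$ grows, and $P\le aP'$ implies $\operatorname{res}_P\le a\operatorname{res}_{P'}$.

We use four standard facts. Let $\mathrm{He}_m$ be the monic Hermite polynomials. For $z\sim\mathcal N(0,I)$ and unit vectors $u,v$,

$$\mathbb E\,\mathrm{He}_m(u^\top z)\mathrm{He}_{m'}(v^\top z)=m!\,(u^\top v)^m\,\mathbf 1\{m=m'\}, \tag{6}$$

$$\mathrm{He}_m(\sigma t)=\sum_{i\le m/2}\frac{m!\,\sigma^{m-2i}(\sigma^2-1)^i}{2^i\,i!\,(m-2i)!}\,\mathrm{He}_{m-2i}(t). \tag{7}$$

For a polynomial $p$ of degree at most $D$ and $S\succeq I$, the Hermite expansion gives

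$$\operatorname{res}_I(p;V)\le\|\Pi_{V^\perp}\nabla p\|_I^2,\qquad\|\nabla p\|_S^2\le D\|p\|_S^2. \tag{8}$$

Finally, if $0\prec S'\preceq S$, then as measures

$$\mathcal N(0,S')\le(\det S/\det S')^{1/2}\,\mathcal N(0,S). \tag{9}$$

### B. Proof of Lemma 1

**Lemma 1 (transfer).** Let group $l$ be $\Gamma$-covered. Every sum $g$ of $K$ ridge functions in $L^2(P_1)$ satisfies
$$\|g\|_{P_l}^2\le\Gamma^3K\|g\|_{P_1}^2.$$

The order $K$ is sharp. For $g=\sum_{j\le K}(x_j^2-1)$, we have $\|g\|_{\sigma^2I}^2\ge\frac12(1-\sigma^2)^2K\|g\|_I^2$.

#### 1) Useful lemmas

**Lemma 4.** If group $l$ is $\Gamma$-covered, then $P_l\le\Gamma^2\mathcal N(\mu_1,\widetilde\Sigma)$ for some $\widetilde\Sigma$ with $\Sigma_l\preceq\widetilde\Sigma\preceq I$.

*Proof.* Let $\rho=2\log\Gamma$ and $\widetilde\Sigma=\Sigma_l+\delta\delta^\top/\rho$. By (3), $\widetilde\Sigma\preceq I$. After centering at $\mu_1$ and whitening by $\Sigma_l$, the two Gaussians differ in at most one direction. There they are $\mathcal N(a,1)$ and $\mathcal N(0,1+a^2/\rho)$, so their ratio is at most $(1+a^2/\rho)^{1/2}e^{\rho/2}$. The number $1+a^2/\rho$ is an eigenvalue of $\Sigma_l^{-1}\widetilde\Sigma$, and is therefore at most $\Gamma^2$. ∎

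**Lemma 5.** Let $\tau>1$ and $I\preceq S\preceq\tau^2I$. Fix $w_1,\dots,w_K\in\mathbb R^d$ and $v_1,\dots,v_K\in\mathbb R^q$. There are positive semidefinite $q\times q$ matrices $A_0,A_1,\dots$, each of trace at most $K$, with the following property.

Let $G(x)=\sum_jv_jg_j(w_j^\top x)$, where the $g_j$ are polynomials of degree at most $D$. We allow $D=\infty$, meaning arbitrary ridge functions in $L^2(\mathcal N(0,S))$. If an orthogonal projection $\Pi$ satisfies $\|\Pi A_i\Pi\|\le\theta$ for all $i\le D/2$, then

$$\|\Pi G\|_I^2\le\tau\theta\|G\|_S^2. \tag{10}$$

*Proof.* **Reduction to a dilation.** Set $\sigma=1/\tau$, $M=(S-I)/(1-\sigma^2)$ and $S_0=I-(S-I)/(\tau^2-1)\succeq0$. Then $S_0+M=S$ and $S_0+\sigma^2M=I$. The two Gaussians are therefore the laws of $x_0+M^{1/2}z$ and $x_0+\sigma M^{1/2}z$, with independent $x_0\sim\mathcal N(0,S_0)$ and $z\sim\mathcal N(0,I)$.

Condition on $x_0$. As a function of $z$, $G$ is a ridge sum whose unit directions $u_j\propto M^{1/2}w_j$ do not depend on $x_0$. If $M^{1/2}w_j=0$, take any unit $u_j$ and a constant profile. Writing $h_m=\mathrm{He}_m/\sqrt{m!}$, it suffices to prove $\mathbb E\|\Pi G(\sigma z)\|^2\le\tau\theta\,\mathbb E\|G(z)\|^2$ for

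$$G(z)=\sum_jv_j\sum_{m\le D}c_{jm}h_m(u_j^\top z).$$

**Partial traces.** Define $T_{m,i}=\sum_jc_{jm}\,v_j\otimes u_j^{\otimes(m-2i)}$. By (6), $\mathbb E\|G(z)\|^2=\sum_m\|T_{m,0}\|_F^2$.

Fix $i$, and regard tensor powers as vectors. Let $\{E_a\}$ be a Frobenius-orthonormal basis of the span of the $K$ matrices $v_j(u_j^{\otimes i})^\top$. Put $A_i=\sum_aE_aE_a^\top$, so that $\operatorname{tr}A_i\le K$. Write $v_j(u_j^{\otimes i})^\top=\sum_a\alpha_{ja}E_a$, and let

$$R_a=\sum_jc_{jm}\alpha_{ja}\,u_j^{\otimes i}\big(u_j^{\otimes(m-2i)}\big)^\top .$$

As a tensor, $T_{m,0}=\sum_aE_a\otimes R_a$, so $\|T_{m,0}\|_F^2=\sum_a\|R_a\|_F^2$. Since $\|u_j\|=1$, the matrix products satisfy $\sum_aE_aR_a=T_{m,i}$. The block row $\Pi[E_1\ E_2\ \cdots]$ has squared operator norm $\|\Pi A_i\Pi\|$. Hence

$$\|\Pi T_{m,i}\|_F\le\sqrt\theta\,\|T_{m,0}\|_F. \tag{11}$$

**Summation over degrees.** By (7), $h_m(\sigma t)=\sum_i(-1)^ib_{m-2i,m}h_{m-2i}(t)$ with $b_{p,m}\ge0$. Set all other entries $b_{p,m}$ to zero. By (9), the one-dimensional map $h\mapsto h(\sigma\,\cdot)$ has squared norm at most $\tau$ on $L^2(\mathcal N(0,1))$. Conjugating its matrix by $\operatorname{diag}((-1)^{\lfloor m/2\rfloor})$ removes the signs. Thus $(b_{p,m})$ also has squared norm at most $\tau$. By (6) and (11),

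$$\mathbb E\|\Pi G(\sigma z)\|^2=\sum_p\Big\|\sum_i(-1)^ib_{p,p+2i}\,\Pi T_{p+2i,i}\Big\|_F^2\le\theta\sum_p\Big(\sum_mb_{p,m}\|T_{m,0}\|_F\Big)^2\le\tau\theta\sum_m\|T_{m,0}\|_F^2 .\qquad∎$$

#### 2) Proof

Take $q=1$ and $v_j=1$ in Lemma 5. Every sum of $K$ ridge functions then satisfies

$$\|g\|_I^2\le\tau K\|g\|_S^2. \tag{12}$$

Apply Lemma 4, and map $\mathcal N(\mu_1,\widetilde\Sigma)$ affinely to $\mathcal N(0,I)$. Then $P_1$ becomes $\mathcal N(0,\widetilde\Sigma^{-1})$, and (12) applies with $\tau=\Gamma$. ∎

### C. Proof of Lemma 2

**Lemma 2 (low-dimensional error).** Let group $l$ be $\Gamma$-covered, and let $\Lambda\ge2K$. Let $g$ be a sum of $K$ ridge functions, each $\Lambda$-Lipschitz and of absolute value at most $\Lambda$ at $\mu_1$. For every integer $k\ge1$, there is a subspace $V$ of dimension at most $k$ with

$$\operatorname{res}_{P_l}(g;V)\le C\,\frac Kk\,(\log\Lambda)^7\big(\|g\|_{P_1}^2+\Lambda^{-2}\big). \tag{13}$$

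Neither this lemma nor Lemma 1 uses $K\le d$.

#### 1) Useful lemmas

**Lemma 6.** Let $I\preceq S\preceq\tau^2I$, and fix $w_1,\dots,w_K$, an integer $D\ge1$ and $\theta>0$. There is a subspace $V$ of dimension at most $KD/\theta$ such that
$$\operatorname{res}_I(p;V)\le\tau\theta D\|p\|_S^2$$
for all $p=\sum_jp_j(w_j^\top x)$ with polynomial profiles of degree at most $D$.

*Proof.* Use Lemma 5 with $v_j=w_j$. Let $V$ be spanned by the eigenvectors of $\sum_{i<D}A_i$ with eigenvalue greater than $\theta$. The trace bounds $\dim V$. Apply (10) with $G=\nabla p$ and $\Pi=\Pi_{V^\perp}$, and then use (8). ∎

Lemma 6 and (12) extend to complex profiles by separating real and imaginary parts.

**Lemma 7 (sparse covers [17]).** In a pseudometric space of $K$ points, let $\epsilon>0$. There are subsets $J$ with $\sum|J|\le2K$ such that every ball of radius $\epsilon$ lies in some $J$, and every $J$ lies in a ball of radius $(2\log_2K+3)\epsilon$.

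*Proof.* Start with the list of all $\epsilon$-balls, and let $Y$ be a listed ball. Let $J$ be the union of the listed balls that meet $Y$. While $|J|>2|Y|$, replace $Y$ by $J$ and recompute $J$. This happens at most $\log_2K$ times, and each enlargement adds at most $2\epsilon$ to the radius. Output $J$, delete the balls meeting $Y$ from the list, and repeat. The final sets $Y$ of different rounds are disjoint, so $\sum|J|\le2K$. ∎

#### 2) Proof

If $k\ge K$, take $V$ to be the span of the directions. Assume $k<K$, and write $\ell=\log\Lambda$.

By Lemma 4 and the substitution $x\mapsto\mu_1+\widetilde\Sigma^{1/2}x/\sqrt2$, we may replace $P_l$ by $\mathcal N(0,2I)$ and $P_1$ by $\mathcal N(0,S+I)$. Here $I\preceq S\preceq\tau^2I$ with $\tau=\sqrt2\,\Gamma$. The substitution does not increase Lipschitz constants. Normalize the directions $w_j$ to unit length.

**Step 1: finitely many frequencies.** Restrict each profile to $[-\Lambda^3,\Lambda^3]$ and extend it periodically by reflection. This changes it by at most $2t^2/\Lambda^2$ at the point $t$. The extension is $\Lambda$-Lipschitz with period $4\Lambda^3$, so its Fejér mean of order $\lceil\Lambda^{12}\rceil$ is uniformly within $C/\Lambda^2$ of it. Altogether, $g$ changes by at most $C/\Lambda$ in both norms. It therefore suffices to treat

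$$g(x)=\sum_{\alpha=1}^Na_\alpha e^{\mathrm i\xi_\alpha^\top x},\qquad\xi_\alpha\in\mathbb Rw_{j(\alpha)},$$

where $N$, $\max\|\xi_\alpha\|$ and $\sum|a_\alpha|$ are at most $\Lambda^{20}$.

**Step 2: localization.** Let $p_\alpha$ be the density of $\mathcal N(\xi_\alpha,I/4)$. For $\zeta\in\mathbb R^d$, put

$$g_\zeta(x)=\sum_\alpha a_\alpha\sqrt{p_\alpha(\zeta)}\,e^{\mathrm i\xi_\alpha^\top x}.$$

Since $\int\sqrt{p_\alpha p_\beta}=e^{-\|\xi_\alpha-\xi_\beta\|^2/2}$, expanding the squares gives

$$\int\|g_\zeta\|_S^2\,d\zeta=\|g\|_{S+I}^2,\qquad\int\|g_\zeta\|_I^2\,d\zeta=\|g\|_{2I}^2. \tag{14}$$

For any $V$, the same expansion gives

$$\int\big\|\mathbb E_{\mathcal N(0,I)}[g_\zeta\mid\Pi_Vx]\big\|_I^2\,d\zeta=\mathbb E\,g(x)\overline{g(x')}.$$

Here $x,x'\sim\mathcal N(0,2I)$ are jointly Gaussian, agree on $V$, and have correlation $1/2$ on $V^\perp$. Indeed, writing $\xi^\perp=\Pi_{V^\perp}\xi$, the coefficient of $a_\alpha\bar a_\beta$ on both sides is

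$$\exp\big(-\|\Pi_V(\xi_\alpha-\xi_\beta)\|^2-\|\xi_\alpha^\perp\|^2-\|\xi_\beta^\perp\|^2+\langle\xi_\alpha^\perp,\xi_\beta^\perp\rangle\big).$$

In $\mathbb E\,g(x)\overline{g(x')}$, the component of $g$ of Hermite degree $m$ in the $V^\perp$ variables has weight $2^{-m}$. Subtracting from the second identity in (14) yields

$$\operatorname{res}_{2I}(g;V)\le2\int\operatorname{res}_I(g_\zeta;V)\,d\zeta. \tag{15}$$

Let $\xi_{\beta(\zeta)}$ be a frequency nearest to $\zeta$. Let $h_\zeta$ consist of the terms of $g_\zeta$ with $\|\xi_\alpha-\xi_{\beta(\zeta)}\|\le r$, where $r=C\sqrt\ell\ge1$.

If term $\alpha$ is dropped at $\zeta$, then $p_\beta(\zeta)\ge p_\alpha(\zeta)$ for some $\beta$ with $\|\xi_\alpha-\xi_\beta\|>r$. The $p_\alpha$-measure of such $\zeta$ is at most the sum of $\int\sqrt{p_\alpha p_\beta}$ over these $\beta$, which is at most $Ne^{-r^2/2}$. Minkowski's inequality gives

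$$\int\sup_x|g_\zeta-h_\zeta|^2\,d\zeta\le\Lambda^{40}Ne^{-r^2/2}\le\Lambda^{-2}. \tag{16}$$

**Step 3: clusters of neurons.** Give $[K]$ the pseudometric $\|w_jw_j^\top-w_{j'}w_{j'}^\top\|$, which is the sine of the angle between the two lines. For each $T\in\{1,2,4,\dots\}$ with $T\le\Lambda^{20}$, apply Lemma 7 with $\epsilon=r/T$. This gives clusters $J$ of total size at most $C\ell K$. Let the axis $u_J$ be the direction at the center of the ball containing $J$.

Given $\zeta$, write $\beta=\beta(\zeta)$, and choose $T$ with $T\le\max\{1,\|\xi_\beta\|\}<2T$. Every direction occurring in $h_\zeta$ is within distance $r/T$ of $j(\beta)$. Hence all these directions lie in one cluster $J=J(\zeta)$ of scale $T$. The distance from any frequency of $h_\zeta$ to the line $\mathbb Ru_J$ is at most

$$R=r+2(2\log_2K+3)r\le C\ell^{3/2}.$$

**Step 4: the subspace.** Set $D=\lceil C\ell^3\rceil$, and let $\theta\ge1$ be chosen below. If $|J(\zeta)|\le\theta$, then (12) gives, for every $V$,

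$$\operatorname{res}_I(h_\zeta;V)\le\|h_\zeta\|_I^2\le\tau\theta\|h_\zeta\|_S^2. \tag{17}$$

Now let $J$ be a cluster with $|J|>\theta$, and write $u=u_J$. With $M=S-I$, define

$$S'=S-\frac{Muu^\top M}{u^\top Mu},$$

or $S'=S$ if $Mu=0$. Then $I\preceq S'\preceq S$ and $S'u=u$. Since $S-S'$ has rank at most one, (9) gives $\|\cdot\|_{S'}^2\le\tau\|\cdot\|_S^2$. Apply Lemma 6 within $u^\perp$, with covariance $S'$ and directions $\Pi_{u^\perp}w_j$ for $j\in J$. Call the resulting subspace $V_J$. It does not depend on $\zeta$.

When $J(\zeta)=J$, write each exponential in $h_\zeta$ as $e^{\mathrm i(\xi_\alpha^\top u)(u^\top x)}e^{\mathrm iY}$, where $Y=\xi_\alpha^\top\Pi_{u^\perp}x$. Replace $e^{\mathrm iY}$ by its Taylor polynomial of degree $D$, and call the resulting sum $\tilde h_\zeta$.

Under both $\mathcal N(0,I)$ and $\mathcal N(0,S)$, the variable $Y$ has standard deviation at most $\tau R$. The Taylor remainder is at most $|Y|^{D+1}/(D+1)!$, so its $L^2$ norm is at most $(CR/\sqrt D)^{D+1}\le\Lambda^{-21}$. By Minkowski's inequality, the integral of $\|h_\zeta-\tilde h_\zeta\|^2$ over all $\zeta$ with $|J(\zeta)|>\theta$ is at most $\Lambda^{-2}$, in both norms.

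Under both $\mathcal N(0,I)$ and $\mathcal N(0,S')$, the variable $u^\top x$ is standard normal and independent of $\Pi_{u^\perp}x$. Conditioning on it and using Lemma 6 gives

$$\operatorname{res}_I(\tilde h_\zeta;\ \mathbb Ru+V_J)\le\tau\theta D\|\tilde h_\zeta\|_{S'}^2\le\tau^2\theta D\|\tilde h_\zeta\|_S^2. \tag{18}$$

Let $V$ be the sum of the spaces $\mathbb Ru_J+V_J$ over clusters with $|J|>\theta$. Then

$$\dim V\le\sum_{|J|>\theta}\big(1+|J|D/\theta\big)\le C\ell DK/\theta .$$

Choose $\theta=C\ell DK/k$, so that $\dim V\le k$. Insert (17) and (18) into (15), and use (14), (16) and the Taylor error. This gives

$$\operatorname{res}_{2I}(g;V)\le C\theta D\big(\|g\|_{S+I}^2+\Lambda^{-2}\big).$$

Since $\theta D\le C\ell^7K/k$, this proves (13). ∎

### D. Proof of Lemma 3

**Lemma 3 (monomials from neurons).** Fix $A\ge1$ and $\gamma\in(0,1)$. There is $C=C(A,\gamma)$ with the following property. Let $m$ be odd, $0\le i\le m$, and $|\alpha|\le C^{-m}$. There are at most $Cm^2$ vectors $w\in\mathbb R^2$, each of norm at most $1/2$, such that

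$$\Big\|\sum_w\tanh(w^\top z)-\alpha\,m^{-m/2}z_1^iz_2^{m-i}\Big\|_P\le(C^m|\alpha|)^A$$

for every Gaussian $P$ on $\mathbb R^2$ whose mean and covariance have norm at most $1/\gamma$.

*Proof.* Let $M$ be the least odd integer with $M\ge Am$. Let $c_k$ be the Taylor coefficients of $\tanh$, which vanish for even $k$. Expand each term of

$$\tanh t=\sum_{j\ge0}\frac{2t}{t^2+\pi^2(j+1/2)^2}$$

as a finite geometric series. This shows that $(2/\pi)^{k+1}\le|c_k|\le1$ for odd $k$. It also shows that the remainder after degree $M$ is at most $|t|^{M+2}$ for all real $t$.

We use the familiar device of matching moments by perturbing the Chebyshev polynomial $T_M$. Let $F(y)$ be the polynomial part of the Laurent series $T_M(y)\exp(-4^{-M}y^{-m}/m)$. The absolute values of the coefficients of $T_M$ sum to at most $3^M$. Hence $|F-T_M|\le3^M(e^{4^{-M}}-1)<1$ on $[-1,1]$. By the alternation of $T_M$, the polynomial $F$ has $M$ real roots $y_j\in(-1,1)$.

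If $x_j$ are the roots of $T_M$, then by construction

$$\prod_j(1-y_j\zeta)\equiv\prod_j(1-x_j\zeta)\cdot\exp(-4^{-M}\zeta^m/m)\pmod{\zeta^{M+1}}.$$

Take logarithms and use the symmetry of the $x_j$. This gives $\sum_jy_j^k=4^{-M}\mathbf 1\{k=m\}$ for odd $k\le M$. Therefore

$$\Big|\sum_j\tanh(y_jt)-4^{-M}c_mt^m\Big|\le M|t|^{M+2}. \tag{19}$$

Lagrange interpolation of $y\mapsto(z_2+yz_1)^m$ at the points $h/m$ gives

$$z_1^iz_2^{m-i}=\sum_{h=0}^m\beta_h(z_2+hz_1/m)^m,\qquad|\beta_h|\le\frac{2^mm^m}{h!\,(m-h)!}\le(4e)^m.$$

Since $m$ is odd, there are real $\epsilon_h$ with $4^{-M}c_m\epsilon_h^m=\alpha m^{-m/2}\beta_h$. They satisfy $|\epsilon_h|\le C_1|\alpha|^{1/m}/\sqrt m$. Substitute $t=\epsilon_h(z_2+hz_1/m)$ in (19), and sum over $h$. This uses $(m+1)M$ neurons. By the Gaussian moment bound, the error is at most

$$(m+1)M\big(C_2|\alpha|^{1/m}\big)^{M+2}.$$

For $C$ large enough, we have $C_2|\alpha|^{1/m}\le1$, the weights have norm at most $1/2$, and the error is at most $(C^m|\alpha|)^A$. ∎

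### E. Proof of Theorem 1

**Lemma 8 (least squares).** Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $\hat f$ minimize the squared loss over $\mathcal G$ on $m\le n$ samples with feature law $P$. Suppose that $\mathcal G$ has a subset of size $N$ that approximates each member pointwise within $\epsilon(x)$, where $\mathbb E_P\,\epsilon\le1/n$. Then

$$\mathbb E\|\hat f-f^*\|_P^2\le2\inf_{f\in\mathcal G}\|f-f^*\|_P^2+\frac{C\log(2N)}{m+1}.$$

*Proof.* This is standard, and the case $m=0$ is trivial. Put $Z_f=(y-f)^2-(y-f^*)^2$, with sample mean $\bar Z_f$. Then $|Z_f|\le1$, $\mathbb EZ_f=\|f-f^*\|_P^2$ and $\mathbb EZ_f^2\le4\mathbb EZ_f$. Bernstein's inequality gives $\mathbb P(\mathbb EZ_f-2\bar Z_f>u)\le e^{-cmu}$. A union bound and $|Z_f-Z_{f'}|\le2|f-f'|$ then give
$$\mathbb E\sup_{f\in\mathcal G}(\mathbb EZ_f-2\bar Z_f)\le C\log(2N)/m.$$
Finally, $\bar Z_{\hat f}\le\bar Z_f$ for every $f\in\mathcal G$. ∎

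We may assume $n\ge C$, since all risks are at most 1.

**First stage.** The class $\mathcal F$ has at most $3Kd$ bounded parameters. Its members are $(3ndB)^C(1+\|x\|)$-Lipschitz in these parameters. Thus Lemma 8 applies to the mixture with $\log(2N)\le CKd\iota$. For $g=f^*-\hat f_0$, it gives

$$\sum_l\lambda_l\,\mathbb E\|g\|_{P_l}^2\le CKd\iota/n. \tag{20}$$

Since $g$ is a sum of $2K$ ridge functions, (20) and Lemma 1 prove (4). They also prove (5) when $\lambda_l<\lambda_1/K^2$.

**Second stage.** Condition on $\hat f_0$. Apply Lemma 2 to $g$ with $\Lambda=(3ndB)^C$, obtaining $V$. Put
$$\Theta=\Sigma_l^{1/2}\,\Pi_{\Sigma_l^{1/2}V}\,\Sigma_l^{-1/2}.$$
This matrix has rank at most $k$, and $\|\Theta\|,\|I-\Theta\|\le\Gamma$. Under $P_l$, the vector $\Theta x$ carries the same information as $\Pi_Vx$ and is independent of $(I-\Theta)x$.

Let $z$ be an independent copy of $(I-\Theta)x$, and define $h_z(x)=g(\Theta x+z)$. Then $\mathbb E_z\|g-h_z\|_{P_l}^2=2\operatorname{res}_{P_l}(g;V)$. By Markov's inequality, some $z$ satisfies both

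$$\|g-h_z\|_{P_l}^2\le6\operatorname{res}_{P_l}(g;V),\qquad\|z\|^2\le3\Gamma^2(B^2+d).$$

The network $h_z$ has weights $\Theta^\top w_j$ and biases $b_j+w_j^\top z$, so $h_z\in\mathcal A_k$. Clipping can only reduce the error.

Factor the weight matrix of a member of $\mathcal A_k$ through an orthonormal basis of its range. This describes the class by $O(k(d+K))=O(kd)$ polynomially bounded parameters. So Lemma 8 applies with $\log(2N)\le Ckd\iota$. The number $m$ of group-$l$ samples in the second half is binomial, and $\mathbb E(m+1)^{-1}\le C/(\lambda_ln)$. By (13) and (20),

$$\mathbb E\|\hat f_l-f^*\|_{P_l}^2\le C\iota^8\,\frac Kk\cdot\frac{Kd}{\lambda_1n}+C\iota\,\frac{kd}{\lambda_ln}.$$

The value of $k$ in Algorithm 1 gives (5). ∎

### F. Proof of Theorem 2

Write $P=P_1$ and $Q=P_2$. We use Lemma 3 with $A=1+4/\gamma$.

#### 1) A common construction

Let $U=\{\mu_1,\mu_2\}^\perp$. In case (b), intersect $U$ with the span of the eigenvectors of $\Sigma_2$ whose eigenvalues are at most $1-\gamma$. In case (c), intersect it with $e^\perp$, where $e$ is a top unit eigenvector of $\Sigma_2$. In all cases, $\dim U\ge\gamma d-3$.

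Diagonalize the form $v^\top\Sigma_2v$ on $U$, and let $\sigma^2$ be a median eigenvalue. Pair the $i$-th largest eigenvalue with the $i$-th smallest. In the plane of each pair, choose a unit vector on which the form equals $\sigma^2$. On the span of these vectors, $x$ has law $\mathcal N(0,I)$ under $P$ and $\mathcal N(0,\sigma^2I)$ under $Q$. Inside this span, choose orthogonal subspaces $E_0,E_1,E_2$ of a common dimension $q\ge cd$, with fixed orthonormal bases.

Let $r\le q$, and let $e_1,\dots,e_r$ be basis vectors of $E_0$. Draw $\Omega=(\omega_1,\dots,\omega_r)$, with the $\omega_b$ independent and uniform on $\{\pm q^{-1/2}\}^q\subset E_1$. Set $u_b=(e_b+\omega_b)/\sqrt2$ and

$$g(x)=t\sum_{b=1}^r\mathrm{He}_3(u_b^\top x/\sigma)\,\chi_b(x).$$

The $\chi_b$ will be even polynomials of $\Pi_{E_2}x$ or of $e^\top x$. They may depend on a random matrix $\mathsf V$ that is independent of $\Omega$. Under both groups, their arguments are independent of $\Pi_{E_0+E_1}x$.

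Note that $H(W,x)=\frac12+\frac1{2K}\sum_j\tanh(w_j^\top x/2)$. Apply Lemma 3 to each two-variable monomial of $2Kg$, and set the unused weights to zero. This gives a network

$$f^*=\tfrac12+\tilde g\in\mathcal S,\qquad\tilde g=g+\Delta.$$

The error $\Delta$ is bounded in each case below.

By (6) and (7), under either group the inner product of $\mathrm{He}_3(u_b^\top x/\sigma)$ and $\mathrm{He}_3(u_{b'}^\top x/\sigma)$ is a bounded odd function of $u_b^\top u_{b'}$. For $b\ne b'$, its mean over $\Omega$ is zero. Thus

$$\mathbb E_\Omega\|g\|_\nu^2\le Ct^2\sum_b\|\chi_b\|_\nu^2,\qquad\nu\in\{P,Q\}. \tag{21}$$

**Information.** Let $\tilde g'$ use the same $\Omega$ and an independent copy $\mathsf V'$ of $\mathsf V$. We claim that

$$I(\Omega;\text{data})\le\mathbb E_\Omega\log\mathbb E_{\mathsf V,\mathsf V'}\exp\big(4n|\langle\tilde g,\tilde g'\rangle_P|\big)+4\lambda n\,\mathbb E\|\tilde g\|_Q^2. \tag{22}$$

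Condition on the group memberships. The information is at most the mean Kullback–Leibler divergence of the law of the data given $\Omega$ from the law with $f^*=1/2$. Split this divergence by the chain rule into a majority part and a conditional minority part.

One sample has likelihood ratio $1+2(2y-1)\tilde g(x)$. For $m\le n$ majority samples, the first part is therefore at most
$$\log(1+\chi^2)=\log\mathbb E_{\mathsf V,\mathsf V'}\big(1+4\langle\tilde g,\tilde g'\rangle_P\big)^m.$$
By convexity, revealing $\mathsf V$ can only increase the second part. Each minority sample then contributes at most $4\|\tilde g\|_Q^2$. This proves (22).

**From information to risk.** Suppose that a fixed function $\chi_0$ of the same variables as the $\chi_b$ satisfies $\|\chi_0\|_Q=1$ and $\langle\chi_b,\chi_0\rangle_Q=a>0$ for all $b$. We claim that

$$\|\Delta\|_Q\le ta/4\ \text{ and }\ I(\Omega;\text{data})\le rq/32\quad\Longrightarrow\quad\mathcal R\ge t^2a^2r/8. \tag{23}$$

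Let $z_1,\dots,z_q$ be the coordinates of $\Pi_{E_1}x/\sigma$. The functions
$$\psi_{bi}=\chi_0\,\mathrm{He}_2(e_b^\top x/\sigma)\,z_i/\sqrt2$$
are orthonormal in $L^2(Q)$. Gaussian integration by parts gives $\langle g,\psi_{bi}\rangle_Q=\frac32ta\,\omega_{bi}$.

Given any estimator $\hat f$, guess the sign of $\omega_{bi}$ to be that of $\langle\hat f-\frac12,\psi_{bi}\rangle_Q$. By Hoeffding's inequality, a Hamming ball of radius $rq/4$ has prior mass at most $e^{-rq/8}$. Fano's inequality for approximate recovery [19] therefore bounds the probability of at most $rq/4$ mistakes by

$$\frac{I(\Omega;\text{data})+\log2}{rq/8}\le\frac12.$$

With more mistakes, Bessel's inequality gives $\|\hat f-\frac12-g\|_Q\ge\frac34ta\sqrt r$. Hence $\|\hat f-f^*\|_Q\ge\frac12ta\sqrt r$, which proves (23).

Below, the constant $c_1$ is small enough that at most $K$ neurons are used and $c_1K\le q/100$. The constant $c_2$ is then chosen sufficiently small.

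#### 2) Proof of (a)

Take $\chi_b=\chi_0=1$, $r=\lfloor c_1K\rfloor$ and $t^2=c_2q/n$. Then $Kt\le\sqrt{c_2}\,K^{-\gamma/2}$, so Lemma 3 gives

$$\|\Delta\|_P,\ \|\Delta\|_Q\le(CKt)^A\le c_3t/K, \tag{24}$$

where $c_3\to0$ as $c_2\to0$. By (21) and (22), the information is at most $Cc_2rq$. Now (23), with $a=1$, gives $\mathcal R\ge cKd/n$.

#### 3) Proof of (b)

Here $\sigma^2\le1-\gamma$. Set

$$s=\min\{\lfloor c_1K\rfloor,\lfloor\lambda^{-1/2}\rfloor\},\qquad r=\lfloor c_1K/s\rfloor,\qquad N=rs,\qquad t^2=c_2q/n.$$

Then $cK\le N\le q/100$. Let $\mathsf V$ have $N$ independent columns $v_{bj}$, uniform on $\{\pm q^{-1/2}\}^q\subset E_2$, and condition on $\|\mathsf V\|\le C_0$. For an absolute constant $C_0$, this event has probability at least $1/2$ [20, Theorem 4.4.5]. Take

$$\chi_b=\sum_{j=1}^s\mathrm{He}_6(v_{bj}^\top x),\qquad\chi_0=-1.$$

By (7), $a=15(1-\sigma^2)^3s\ge15\gamma^3s$. The function $g$ consists of $8N$ monomials of odd degree at most 9, so (24) holds again. In particular, $\|\Delta\|_Q\le ta/4$ for small $c_2$.

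Since $\|\chi_b\|_Q\le Cs$, (21) bounds the minority term of (22) by $C\lambda nt^2rs^2\le Cc_2rq$.

For the majority term, use (6), (24) and $\|g\|_P\le CtN$ to get

$$4n|\langle\tilde g,\tilde g'\rangle_P|\le Cc_2q+Cc_2q\sum_{v\in\mathsf V}\sum_{v'\in\mathsf V'}(v^\top v')^6,$$

where the sums run over columns. Fix $\mathsf V'$. Remove the conditioning on $\mathsf V$ at the cost of a factor 2, so that its columns become independent.

For one column $v$, put $Z=q\max_{v'}(v^\top v')^2\le q$. Since $\sum_{v'}(v^\top v')^2\le C_0^2$, a small enough $c_2$ gives

$$Cc_2q\sum_{v'}(v^\top v')^6\le\frac{Z^2}{8q}.$$

Each $\sqrt q\,v^\top v'$ is sub-Gaussian with variance proxy 1, so $\mathbb Ee^{Z/4}\le\sqrt2\,N$. Splitting at $Z=\sqrt q$ and using $Z\le q$,

$$\mathbb Ee^{Z^2/(8q)}\le e^{1/8}+\mathbb E\big[e^{Z/8}\mathbf 1\{Z>\sqrt q\}\big]\le e^{1/8}+\sqrt2\,Ne^{-\sqrt q/8}\le e$$

for $q\ge C$. The majority term is thus at most $Cc_2q+N+\log2$.

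The total information is at most $rq/32$. By (23),

$$\mathcal R\ge ct^2s^2r\ge c\,\frac{Kd}n\,s\ge c\,\frac{Kd}n\min\{K,\lambda^{-1/2}\}.$$

#### 4) Proof of (c)

Let $\chi_b=\chi_0=(e^\top x)^{2k}/\|(e^\top x)^{2k}\|_Q$, so that $a=1$. For a standard normal variable $Y$, we have $(\mathbb EY^{4k})^{1/(4k)}\ge c\sqrt k$. Therefore

$$\mathbb E_Q(e^\top x)^{4k}\ge(1+\gamma)^{2k}\,\mathbb EY^{4k},\qquad\mathbb E_P(e^\top x)^{4k}\le\exp(C\sqrt k)\,\mathbb EY^{4k},$$

where the second bound uses Minkowski's inequality and $\|\mu_1\|\le1/\gamma$. Choose $k=\lceil C\log(2/\lambda)\rceil$, so that $\|\chi_0\|_P^2\le\lambda$. Set $r=\lfloor c_1K/k^2\rfloor$ and $t^2=c_2q/(\lambda n)$.

Each block has two monomials, of degrees $m\in\{2k+1,2k+3\}$, with coefficients at most $tC^mm^{-m/2}$ in absolute value. Lemma 3 uses $O(k^2)$ neurons per block. With the assumption on $n$, it gives

$$\|\Delta\|_P,\ \|\Delta\|_Q\le(C^kKt)^A\le t\sqrt\lambda/4.$$

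By (21) and (22), the information is at most $C\lambda nt^2r=Cc_2rq$. Now (23) gives $\mathcal R\ge cKd/(\lambda nk^2)$. ∎

### G. Proof of Corollary 1

(i) If the minority is covered and $I-\Sigma_2$ has rank $p$, then Lemma 4 and (9) give $P_2\le\Gamma^{p+2}P_1$. The first row follows from (20) and Theorem 2(a). The other rows follow from Theorem 1 and Theorem 2(b), (c).

(ii) Draw a group annotation for each sample from the posterior law of the group given $x$. Since $y$ and the group are independent given $x$, the annotated data have the correct joint law. Let $f_1,f_2$ be the resulting predictors for the two groups, with risk bounds $\varepsilon_1,\varepsilon_2$. Choose $\tilde f\in\mathcal S$ to minimize $\sum_l\|f-f_l\|_{P_l}^2/\varepsilon_l$. Comparison with $f^*$ and the triangle inequality give $\mathbb E\|\tilde f-f^*\|_{P_l}^2\le6\varepsilon_l$.

(iii) The lower bounds carry over by Pinsker's inequality. For the upper bounds, the excess cross-entropy of $\tilde f=H(W,\cdot)$ is at most $\mathbb E_{P_2}[(\tilde f-f^*)^2\omega]$, where by convexity

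$$\omega=\frac1{\tilde f(1-\tilde f)}\le\frac4K\sum_je^{|w_j^\top x|}.$$

The $L^p(P_2)$ norm of $\omega$ is at most $e^{Cp}$. Apply Hölder's inequality with $p=\sqrt{\log n}$, and use $|\tilde f-f^*|\le1$. The excess cross-entropy is then at most

$$e^{Cp}\|\tilde f-f^*\|_{P_2}^{2-2/p}\le e^{C\sqrt{\log n}}\big(\|\tilde f-f^*\|_{P_2}^2+1/n\big).\qquad∎$$
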